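# A Short Proof of Advanced Composition for Bayesian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian differential privacy averages the privacy loss over the data point in which two datasets differ. Its accounting method rests on the advanced composition theorem of Triastcyn and Faltings. Their proof uses conditioning, a factorisation over iterations and the generalised Hölder inequality. We replace these steps by one pointwise use of the inequality of arithmetic and geometric means. The argument covers every adaptive algorithm, and it determines how the previous iterate, a free variable in the original statement, is to be treated. This matters: if that iterate is held fixed while the data point is averaged, the statement is false, already for two steps of a noisy perceptron. For that reading, the same inequality gives a valid tail bound with $2\log(1/\delta)$ in place of $\log(1/\delta)$, and the factor 2 is optimal.

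## 1 Introduction

Private machine learning algorithms consult their data many times, so their guarantees depend on how privacy losses add up. In *Bayesian differential privacy (BDP)* (Triastcyn & Faltings, 2020), adjacent datasets $D,D'$ differ in a random point $x\sim\mu$. The main theorem of that work, its Theorem 1, bounds the total privacy loss $L$ of $T$ iterations by

$$
\mathbb E\big[e^{\lambda L}\big]\;\le\;\prod_{t=1}^T \mathbb E_x\Big[e^{T\lambda \mathcal D_{\lambda+1}(p_t\|q_t)}\Big]^{1/T}. \tag{1}
$$

Here $p_t$ and $q_t$ are the laws of the outcome $w^{(t)}$ given $w^{(t-1)}$ under $D$ and $D'$, and $\mathcal D_{\lambda+1}$ is the Rényi divergence.

The key to our proof is that the ratio of the two sides is the integral of a geometric mean of $T$ probability densities. A geometric mean is at most the arithmetic mean, and an arithmetic mean of densities integrates to one.

The statement needs one clarification. The left side of (1) is a number, but the divergences on the right may depend on $w^{(t-1)}$. If they do not, we prove (1) exactly as written. If they do, we prove it with each divergence taken at its worst history. Both follow from a stronger form, in which the history is averaged under an explicit law. The Rényi order, the exponents and the constant are those of (1) throughout. We do not prove (1) with the history fixed outside $\mathbb E_x$, because that version is false.

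This paper contributes:

- a proof of advanced composition by one pointwise inequality, with no restriction on adaptivity (Section 4.2 and Appendix A.1);
- counterexamples to the fixed-history reading (Sections 3 and 5);
- a replacement for that reading which keeps the original privacy costs (Section 4.3).

The first item does not use the other two.

## 2 Related Work

Composition through exponential moments underlies the moments accountant (Abadi et al., 2016), concentrated DP (Bun & Steinke, 2016) and Rényi DP (Mironov, 2017). These analyses bound each step uniformly over histories and remove the steps one at a time. Triastcyn & Faltings (2020) add the average over $x$, and theirs is the only earlier argument for (1) that we know of. Their paper on federated learning (Triastcyn & Faltings, 2019) states an earlier version and refers back for the proof.

History-dependent divergences have been studied for a fixed pair of datasets. Closest to our argument is Feldman & Zrnic (2021, Theorem 3.1), who divide a power of the likelihood ratio by bounds on its conditional moments and obtain a supermartingale. Our tilted density is this normalisation, carried out with the exact moments and regarded as a probability law. The device is older in the theory of Hellinger processes (Jacod & Shiryaev, 2003; Dzhaparidze et al., 1998). Thudi et al. (2024, Theorem 3.3) average over the actual training run by repeated use of Hölder's inequality, at the price of higher Rényi orders. For mutual information, Zhu et al. (2026) handle adaptivity by tracking the posterior distribution of the secret.

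We borrow two further ideas. Normalising and then comparing arithmetic and geometric means (AM–GM) is the textbook route to Hölder's inequality (Hardy et al., 1952). The square root in Section 4.3 is the one used to deduce Kazamaki's condition from Novikov's in martingale theory.

## 3 Motivation

A small example shows what a proof of (1) has to deal with. Take a one-dimensional perceptron with Gaussian noise, started at $w^{(0)}=0$ and run on a dataset $S$:

$$
w^{(t)}=w^{(t-1)}+\sum_{z\in S} z\,\mathbf 1\{z\,w^{(t-1)}\le 0\}+\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\text{ independent}.
$$

Let $D=\varnothing$ and $D'=\{x\}$, with $x$ uniform on $\{-1,1\}$. Set $T=2$ and $\lambda=1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Completing the square gives

$$
\frac{\varphi(u)^2}{\varphi(u-g)}=e^{g^2}\varphi(u+g). \tag{2}
$$

Hence $e^{\mathcal D_2(p_1\|q_1)}=e$. At the second step, $e^{\mathcal D_2(p_2\|q_2)}$ equals $e$ if $xw^{(1)}\le0$, and $1$ otherwise. For any fixed $w^{(1)}\ne0$, exactly one value of $x$ is misclassified, so the right side of (1) is

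$$
e\sqrt{(e^2+1)/2}\approx5.57 .
$$

To find the left side, integrate out $w^{(2)}$ and use (2) again:

$$
\mathbb E[e^{L}]=\mathbb E_x\int e\,\varphi(u+x)\big(1+(e-1)\mathbf 1\{xu\le0\}\big)\,du
=e\big(1+(e-1)\Phi(1)\big)\approx6.65 .
$$

So (1) fails at almost every fixed history. The weight $e^{L}$ moves the first iterate from $\mathcal N(0,1)$ to $\mathcal N(-x,1)$, where the second step is more likely to leak. The history should be drawn from this shifted law, and doing so is also what makes the proof short.

## 4 Composition for Bayesian Differential Privacy

We fix notation, state the composition theorem, and then turn to costs measured during training. Proofs are in the appendix.

### 4.1 Definition

Fix $\lambda>0$ and let $x\sim\mu$ be the differing point. Let $p_t$ and $q_t$ be the conditional densities of $w^{(t)}$ under $D$ and $D'$, with respect to a common $\sigma$-finite measure. Both may depend measurably on $x$ and on the whole *history* $w^{(1)},\dots,w^{(t-1)}$. This includes the Markov case, and either dataset may be the one containing $x$. Put

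$$
p=\prod_{t=1}^T p_t,\qquad L=\log\prod_{t=1}^T\frac{p_t}{q_t},\qquad
M_t=e^{\lambda\mathcal D_{\lambda+1}(p_t\|q_t)}=\int p_t^{\lambda+1}q_t^{-\lambda}\,dw^{(t)} .
$$

The last equality is the definition of Rényi divergence, and $M_t\in(0,\infty]$. The symbols $\mathbb E$ and $\Pr$ refer to the law $p\,dw\,\mu(dx)$ of the actual run, while $\mathbb E_x$ integrates over $x$ alone. *Strong BDP* with parameters $(\varepsilon,\delta)$ is the requirement $\Pr[L\ge\varepsilon]\le\delta$.

**Definition 1 (Tilted Run).** The *tilted run* draws $x\sim\mu$ and then draws $w^{(1)},\dots,w^{(T)}$ in turn from the conditional densities

$$
r_t=p_t^{\lambda+1}q_t^{-\lambda}\big/M_t .
$$

We write $r=\prod_t r_t$ for its density and $\widetilde{\mathbb E}$ for its expectation.

Multiplying these definitions over $t$ gives

$$
p\,e^{\lambda L}=r\prod_{t=1}^T M_t. \tag{3}
$$

*Remark.* No finiteness or support assumption is needed. We use $0\cdot\infty=0$, and set $r_t=p_t$ wherever $M_t=\infty$. There (3) holds with $\le$, which is the only direction we use.

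### 4.2 Privacy Accounting

By (3), $\mathbb E[e^{\lambda L}]$ is controlled by the mean of a product of $T$ numbers under the tilted run. AM–GM turns that product into a sum, whose mean does not depend on how the terms are correlated.

**Theorem 1 (Advanced Composition).** *For every algorithm with $T$ iterations and every $\lambda>0$,*

$$
\mathbb E\big[e^{\lambda L}\big]\le\prod_{t=1}^T\widetilde{\mathbb E}\Big[e^{T\lambda\mathcal D_{\lambda+1}(p_t\|q_t)}\Big]^{1/T}.
$$

In the tilted run $x$ still has law $\mu$. Thus $\widetilde{\mathbb E}$ is the $\mathbb E_x$ of (1), together with a rule for the free variable $w^{(t-1)}$.

**Corollary 1.** *Let $d_1,\dots,d_T$ be measurable functions such that $\mathcal D_{\lambda+1}(p_t\|q_t)\le d_t(x)$ for all $x$ and all histories. Then*

$$
\mathbb E\big[e^{\lambda L}\big]\le\prod_{t=1}^T\mathbb E_x\big[e^{T\lambda d_t(x)}\big]^{1/T}.
$$

*In particular, (1) holds as written whenever the divergences do not depend on the history.*

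Let $c_t$ be the logarithm of the $t$-th factor in either bound. Markov's inequality then gives the accounting rule of Triastcyn and Faltings:

$$
\Pr[L\ge\varepsilon]\le\exp\Big(\sum_{t=1}^T c_t-\lambda\varepsilon\Big). \tag{4}
$$

### 4.3 Privacy Cost along the Actual Run

An accountant that works during training sees the actual iterates. The cost that Triastcyn and Faltings set out to estimate is

$$
c_t=\frac1T\log\mathbb E_x\big[M_t^T\big],\quad\text{with the history fixed at its observed value.} \tag{5}
$$

With these costs (4) can fail, as Section 5 shows. They still control the privacy loss in the following sense.

**Theorem 2.** *Let $c_1,\dots,c_T$ be real-valued measurable functions of the history with $\mathbb E[M_t^Te^{-Tc_t}]\le1$. Then, for every $\delta\in(0,1)$,*

$$
\Pr\Big[L\ge\frac1\lambda\sum_{t=1}^Tc_t+\frac2\lambda\log\frac1\delta\Big]\le\delta .
$$

*The costs (5), if finite, satisfy the hypothesis whenever the $p_t$ do not depend on $x$.*

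The last condition holds when $D$ is fixed and $D'=D\cup\{x\}$. It also holds when $D'$ is obtained from a fixed $D$ by deleting a random member. If the $p_t$ do depend on $x$, one can use the constants $c_t=\frac1T\log\mathbb E[M_t^T]$, provided they are finite.

*Remark.* The threshold in Theorem 2 may be random. Any almost sure bound on $\sum_tc_t$ turns it into a fixed $\varepsilon$. We do not address the estimation of costs from samples.

### 4.4 Discussion

#### 4.4.1 Relation to the Original Proof

The original proof conditions on $x$, factorises the conditional expectation over iterations, and applies the generalised Hölder inequality in $x$. It justifies the factorisation by independence of the noise. However, independent noise does not make the privacy losses independent, and this is the step that breaks in Section 3. To reach Corollary 1 along that route, one must replace the step by a backward induction or a supermartingale argument.

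Our proof has no such step and does not treat $x$ and the outcomes separately. Its only inequality is AM–GM for $T$ numbers. Its only probabilistic input is that a product of successive conditional densities is a density, which is already needed to define the algorithm's output.

#### 4.4.2 Relation to Moments Accountant

Constant functions $d_t$ in Corollary 1 give $\mathbb E[e^{\lambda L}]\le e^{\lambda\sum_td_t}$. The composition rule of the moments accountant and of Rényi DP is therefore a special case of Theorem 1. We do not use that rule in the proof.

## 5 Evaluation

We test the bounds on cases that can be computed exactly. If $M_1=\dots=M_T$ is a finite function of $x$ alone, (3) shows that Theorem 1 is an equality.

For the perceptron of Section 3, the tilted first iterate is $\mathcal N(-x,1)$ by (2). This gives the following values.

| Quantity | Formula | Value |
|---|---|---|
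| Right side of (1), history fixed | $e\sqrt{(e^2+1)/2}$ | 5.57 |
| **True value of $\mathbb E[e^L]$** | $e\,(1+(e-1)\Phi(1))$ | **6.65** |
| Theorem 1 | $e\sqrt{1+(e^2-1)\Phi(1)}$ | 6.86 |
| Corollary 1 | $e^2$ | 7.39 |

In general, the fixed-history expression can be too small by an arbitrarily large factor.

**Proposition 1.** *Fix $T\ge2$ and $\lambda>0$. For every $n\ge2$ there are a distribution $\mu$ and a Markov algorithm with finitely many outcomes such that, for $D=\varnothing$ and $D'=\{x\}$:*

1. *the costs (5) take the same values at every history, and $\sum_tc_t<\log4$;*
2. *$e^{\lambda L}=n^{2-1/T}$ on an event of probability $2^{1-T}/n$.*

For these algorithms $\mathbb E[e^{\lambda L}]\ge2^{1-T}n^{1-1/T}\to\infty$, while the fixed-history right side of (1) stays below 4. Maximising or averaging over histories *outside* $\mathbb E_x$ therefore cannot rescue (1).

The same family shows that Theorem 2 is sharp. Suppose its factor 2 is replaced by some $\kappa<2-1/T$, and take $\delta=2^{-T}/n$. For large $n$,

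$$
\sum_tc_t+\kappa\log\frac1\delta<\log4+\kappa\log(2^Tn)<\Big(2-\frac1T\Big)\log n .
$$

The threshold is then exceeded with probability at least $2\delta$. Hence no constant below 2 works for all $T$. The case $\kappa=1$ refutes (4) with the costs (5).

These are statements about the general guarantee. They do not determine the privacy loss of the particular models trained by Triastcyn and Faltings.

## 6 Conclusion

Advanced composition for Bayesian DP follows from normalising each step and applying AM–GM once. The proof covers adaptive algorithms and yields the original bound, with the history drawn from the tilted run or taken at its worst for each data point. Costs measured along the actual run need not satisfy that bound. When the run does not depend on the differing point, they give a valid tail bound once the term $\log(1/\delta)$ is doubled.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

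**Theorem 1 (restated).** *With $K_t=\widetilde{\mathbb E}[M_t^T]^{1/T}$, we have $\mathbb E[e^{\lambda L}]\le\prod_tK_t$.*

*Proof.* Every $K_t$ is positive, so we may assume that all are finite. By (3) and AM–GM,

$$
\frac{p\,e^{\lambda L}}{\prod_tK_t}\;\le\;r\prod_{t=1}^T\frac{M_t}{K_t}\;\le\;\frac1T\sum_{t=1}^T\frac{r\,M_t^T}{K_t^T}. \tag{6}
$$

Integrate against $dw\,\mu(dx)$. The left side gives $\mathbb E[e^{\lambda L}]/\prod_tK_t$. Each term $rM_t^T/K_t^T$ gives 1, by the definition of $K_t$. ∎

For Corollary 1, note that $M_t\le e^{\lambda d_t(x)}$ and that $x\sim\mu$ in the tilted run. Hence $K_t^T\le\mathbb E_x[e^{T\lambda d_t(x)}]$. ∎

### A.2 Proof of Theorem 2

**Theorem 2 (restated).** *Let $Z=\exp(\lambda L-\sum_tc_t)$. If $\mathbb E[M_t^Te^{-Tc_t}]\le1$ for all $t$, then $\Pr[Z\ge\delta^{-2}]\le\delta$. Finite costs (5) satisfy the hypothesis when the $p_t$ do not depend on $x$.*

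*Proof.* Put $A=\frac1T\sum_tM_t^Te^{-Tc_t}$, so that $\mathbb E[A]\le1$. Inequality (6) is pointwise and holds for any positive numbers $K_t$. With $K_t=e^{c_t}$ it reads $pZ\le rA$. Therefore

$$
p\sqrt Z\le\sqrt{r\cdot pA}\le\tfrac12\,(r+pA).
$$

Integrating gives $\mathbb E[\sqrt Z]\le1$, and Markov's inequality gives $\Pr[\sqrt Z\ge1/\delta]\le\delta$.

If the $p_t$ do not depend on $x$, then in the actual run $x$ is independent of the history. For the costs (5), $\mathbb E_x[M_t^Te^{-Tc_t}]=1$ at every history. Averaging over the history gives the hypothesis. ∎

### A.3 Proof of Proposition 1

*Proof.* Let $x$ be uniform on $\{1,\dots,n\}$, and put $a=n^{-1/\lambda}$ and $b=n^{-1/(T\lambda)}$. Both lie in $(0,1)$. The first outcome is an index $j\in\{1,\dots,n\}$. Each later outcome is a pair $(j,z_t)$, which repeats the index and adds a new bit.

- On $D=\varnothing$, the index is uniform and the bits are fair and independent.
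- On $D'=\{x\}$, the index equals $x$ with probability $a/n$, and is otherwise uniform on the remaining values. Given the index, the bits are independent. Each equals 1 with probability $b/2$ if $j=x$, and with probability $1/2$ otherwise.

At the first step, for every $x$,

$$
M_1=\frac{a^{-\lambda}}n+\frac{n-1}n\Big(\frac{n-1}{n-a}\Big)^{\lambda}\le2,
$$

so $c_1\le\log 2$. For $t\ge2$ we have $M_t=1$ if $j\neq x$. If $j=x$, then

$$
M_t=\tfrac12b^{-\lambda}+\tfrac12(2-b)^{-\lambda}\le b^{-\lambda}=n^{1/T}.
$$

Thus $\mathbb E_x[M_t^T]$ is the same at every history, and it is at most $\frac{n-1}n+\frac1n\cdot n\le2$. It follows that

$$
\sum_{t=1}^Tc_t\le\Big(1+\frac{T-1}T\Big)\log2<\log4 .
$$

Finally, consider the event that $j=x$ and all $T-1$ bits equal 1. In the run on $D$ it has probability $2^{1-T}/n$, and on it

$$
e^{\lambda L}=a^{-\lambda}\,b^{-\lambda(T-1)}=n^{2-1/T}. \qquad ∎
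$$
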